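\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\Tor}{\mathbb{T}_M}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IER}{I_{\mathrm{ER}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Large Deviations of a Spread-Out Sparse Network of Noisy Neurons with
Delayed Additive Synapses Determine the Connection Kernel up to a Linear Map}
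\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neurons on a torus in $\Z^d$ with i.i.d.\ inputs, delayed synapses,
and independent, directed, unscaled connections. The connections are spread
over a distance $L$ according to a probability density $\varphi$ on $\R^d$, and
the mean degree stays bounded. As $L$ grows, with the torus growing faster, we
obtain an annealed Large Deviation Principle for the ordinary empirical measure,
which ignores the positions of the neurons. The limit of this measure does not
depend on $d$ or $\varphi$, and neither does its limiting cumulant generating
function near the origin. Nevertheless, for additive synapses and Brownian
noise, the rate function $I_\varphi$ determines the geometry:
$I_\psi\le I_\varphi$ everywhere if and only if $\varphi$ is the image of $\psi$
under a linear map. For such neurons $I_\varphi$ therefore identifies $d$, and
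identifies $\varphi$ up to a linear change of coordinates. It is never the
convex envelope of the Erd\H{o}s--R\'enyi rate function. No regularity or moment
condition is placed on the kernels.
\end{abstract}

\section{Introduction}

This paper asks how much of the geometry of a sparse network of neurons can be
recovered from the large deviations of its population activity. The model is
that of MacLaurin \cite{maclaurin}: the neurons sit on a lattice, the
connections are random and sparse, and each connection has strength of order
one. The law of such a network is invariant under translations but not under
permutations. For this reason \cite{maclaurin} sets aside the ordinary empirical
measure of mean-field theory, and proves a Large Deviation Principle (LDP) for
the process-level empirical measure, which records relative positions.

We return to the ordinary empirical measure. Can an observer who knows only how
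likely each histogram of trajectories is tell a sheet of neurons from a line, or
either from an Erd\H{o}s--R\'enyi network? We pose the question in the
spread-out (or Kac) limit, in which a neuron receives on average $\lambda$
connections, from a distance of order $L\to\infty$, with displacements
distributed according to a kernel $\varphi$. Seen from any one neuron, the
network then converges to the same Poisson Galton--Watson tree for every $d$ and
$\varphi$. By analogy with the theorem of Lebowitz and Penrose \cite{LP}, one
might expect the rate function to be the convex envelope of the
Erd\H{o}s--R\'enyi one.

We take independent connections, i.i.d.\ inputs and a positive synaptic delay.
Theorem \ref{thm:ldp} identifies the rate function $I_\varphi$, and Theorem
\ref{thm:small} shows that the expectation above is correct for small
exponential tilts. Our main result, Theorem \ref{thm:main}, shows that globally
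it is wrong when the synapses are additive and the noise is Brownian. In that
case $I_\psi\le I_\varphi$ holds exactly when $\varphi$ is a linear image of
$\psi$. The rate function thus loses nothing about the kernel except the choice
of linear coordinates.

Typical behaviour on sparse graphs is governed by the local limit \cite{LRW}.
Large deviations of local statistics of sparse Erd\H{o}s--R\'enyi graphs were
obtained by Bordenave and Caputo \cite{BC}, extended to Polish marks and
gradient diffusions in \cite{BOPR}, and expressed through relative entropies in
\cite{RY}. The closest recent result, \cite{CRY}, treats depth-one
neighbourhoods in undirected block models with a fixed number of blocks. Here
the number of blocks diverges and they are not observed. Our proof of Theorem
\ref{thm:ldp} discretizes the marks, as in \cite{BOPR}. The form of its entropy
is familiar from weakly interacting systems \cite{fischer}.

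Variational principles over spatial profiles in the Kac limit go back to Gates
and Penrose, who also found that the convex envelope can fail for certain
kernels \cite{GP}. Franz and Toninelli \cite{FT} proved convergence to the
mean-field quenched free energy for a class of diluted Kac spin glasses. Large
deviations are used as an invariant of sparse graph sequences in \cite{BCG}, and
\cite{PW} asks whether a free energy determines a one-dimensional potential. We
know of no earlier result that recovers the dimension or the kernel of a sparse
network from such a rate function.

Section \ref{sec:model} states the model and the results, and Section
\ref{sec:example} gives an example. Sections \ref{sec:ldp}--\ref{sec:small}
prove the three theorems. Four auxiliary lemmas are deferred to Section
\ref{sec:aux}.

\medskip\noindent\textit{Notation:}
For a Polish space $E$, $\cP(E)$ is the space of probability measures with the
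weak topology, and $\cN(E)$ is the space of finite multisets. We write
$\Poi(m)$ for the law of a Poisson process of intensity $m$, $H(\cdot|\cdot)$
for relative entropy, and $\norm{\cdot}$ for the total variation norm. The
Kantorovich distance associated with the metric of $E$ truncated at $1$ is
$\mathfrak d$; it metrizes $\cP(E)$. The space $\T$ consists of the continuous
paths $[0,T]\to\R^{\mathfrak m}$ starting at $0$, with
$\norm{x}_t=\sup_{s\le t}|x_s|$. The first coordinate of $x$ is $x^{(1)}$. The
cube $V_n=\{-n,\dots,n\}^d$ is treated as a torus.

\section{The Model and Preliminary Definitions}\label{sec:model}

\subsection{The Model and Main Results}

A \emph{kernel} is any probability density $\varphi$ on $\R^d$, and $Z_\varphi$
denotes a random vector with this density. Fix $\lambda>0$. For $L>0$, let
$(J^{j,k})_{j,k\in V_n}$ be independent $\{0,1\}$-valued variables with
\[
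\Prob(J^{j,k}=1)=1-e^{-\lambda\varphi^L_k},\qquad
\varphi^L_k=\Prob\big(LZ_\varphi\in k+[0,1)^d\big).
\]
If $J^{j,k}=1$, we call $j+k$ an \emph{afferent} of $j$. The inputs $W^j$ are
i.i.d.\ with law $\gamma\in\cP(\T)$, independent of $J$. The network and its
empirical measure are
\begin{gather}
U^j_t=\int_0^t\Big(\fb(U^j_s)+\sum_{k\in V_n}J^{j,k}\Lambda_s(U^j,U^{j+k})\Big)ds
+W^j_t,\label{eq:model}\\
\hat\mu^{n,L}=\frac1{|V_n|}\sum_{j\in V_n}\delta_{U^j}\in\cP(\T).\nonumber
\end{gather}
All probabilities are annealed, that is, taken over both $W$ and $J$. The
\emph{Erd\H{o}s--R\'enyi network} has the same dynamics on $N$ neurons, each
ordered pair being connected independently with probability $1-e^{-\lambda/N}$.

Let $\Phi(w,\{y_i\})$ be the response of one neuron to an input $w$ and finitely
many afferent trajectories $y_i$, namely the solution of
\begin{equation}\label{eq:response}
x_t=\int_0^t\Big(\fb(x_s)+\sum_i\Lambda_s(x,y_i)\Big)ds+w_t .
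\end{equation}
For $m\in\cP(\T)$, let $Q(m)$ be the image of $\gamma\otimes\Poi(\lambda m)$
under $\Phi$.

Let $(S,\pi)$ be a standard Borel probability space and $P$ a Markov transition
on $S$ preserving $\pi$. A \emph{profile} is a measurable map
$\rho:S\to\cP(\T)$. We put $P\rho_s=\int\rho_{s'}P_s(ds')$, and define the
\emph{mean} and the \emph{cost} of $\rho$ by
\begin{equation}\label{eq:cost}
\bar\rho=\int\rho_s\,\pi(ds),\qquad
\cA(\rho;\Phi,P)=\int H\big(\rho_s\,\big|\,Q(P\rho_s)\big)\,\pi(ds).
\end{equation}
A \emph{$\varphi$-system} is such a space with a Borel $\pi$-preserving action
$(\theta_x)_{x\in\R^d}$, together with the transition
$P_\varphi:s\mapsto\theta_{Z_\varphi}s$. A profile on it is thus a stationary
random field of local laws $x\mapsto\rho_{\theta_xs}$. We define $I_\varphi$ to
be the lower semicontinuous envelope of
\[
\mu\mapsto\inf\big\{\cA(\rho;\Phi,P_\varphi):\
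\rho\text{ is a profile on some $\varphi$-system},\ \bar\rho=\mu\big\}.
\]
It is convex, because a weighted disjoint union of $\varphi$-systems is a
$\varphi$-system. We allow $d=0$ in this definition, with $\R^0$ a point of unit
mass and $P_\varphi=\Id$. By Jensen's inequality the resulting function $I_0$ is
the lower semicontinuous convex envelope of
\[
\IER(\mu)=H\big(\mu\,|\,Q(\mu)\big).
\]

\begin{theorem}\label{thm:ldp}
Suppose that Assumptions \ref{as:drift} and \ref{as:delay} hold, and let
$\varphi$ be a kernel on $\R^d$, $d\ge1$. Along any sequence with $L\to\infty$
and $n/L\to\infty$, the laws of $\hat\mu^{n,L}$ satisfy an LDP with speed
$|V_n|$ and good rate function $I_\varphi$. The empirical measure of the
Erd\H{o}s--R\'enyi network satisfies an LDP with speed $N$ and good rate
function $\IER$.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:drift}--\ref{as:additive} hold. Let $\varphi$
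and $\psi$ be kernels on $\R^d$ and $\R^{d'}$, with $d,d'\ge0$. The following
are equivalent.
\begin{enumerate}
\item[(a)] $I_\psi(\mu)\le I_\varphi(\mu)$ for all $\mu\in\cP(\T)$.
\item[(b)] There is a linear map $A:\R^{d'}\to\R^d$ such that $AZ_\psi$ has the
law of $Z_\varphi$.
\end{enumerate}
Assumption \ref{as:additive} is not needed for (b) $\Rightarrow$ (a).
\end{theorem}

The neuron model, $\lambda$ and $T$ are fixed throughout. Any one admissible
choice of them distinguishes all kernels that are not linearly equivalent.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:drift}--\ref{as:additive}, $I_\varphi=I_\psi$ if and
only if $d=d'$ and (b) holds with $A$ invertible. In particular, for every
kernel with $d\ge1$ we have $I_\varphi\le I_0$, with strict inequality
somewhere.
\end{corollary}

\begin{theorem}\label{thm:small}
Suppose that Assumptions \ref{as:drift} and \ref{as:delay} hold. Then $Q$ has a
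unique fixed point $\mu_*$, and it is the only zero of each $I_\varphi$. There
is an $\epsilon_0>0$, depending only on $\lambda$ and $\lceil T/\tau\rceil$,
such that for every kernel $\varphi$ and every continuous $F:\T\to\R$ with
$|F|\le\epsilon_0$,
\[
\sup_\mu\{\mu(F)-I_\varphi(\mu)\}=\sup_\mu\{\mu(F)-\IER(\mu)\}.
\]
\end{theorem}

By Varadhan's lemma, the left side is the limit of
$|V_n|^{-1}\log\Exp\exp\sum_jF(U^j)$. Theorem \ref{thm:ldp} also covers taking
$n\to\infty$ first, as in \cite{maclaurin}. If that limit gives an LDP with good
rate function $I^L$, then letting $n$ grow quickly enough with $L$ shows that
$\sup(G-I^L)\to\sup(G-I_\varphi)$ for every bounded continuous $G$.

\subsection{Assumptions}

\begin{assumption}\label{as:drift}
The drift $\fb$ is locally Lipschitz, and
$\langle x-y,\fb(x)-\fb(y)\rangle\le C|x-y|^2$ for all $x,y$.
\end{assumption}

The interaction may depend on the past, so plastic synapses are allowed. Unlike
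in \cite{maclaurin}, it may not depend on $k$, since that would reveal the
geometry directly.

\begin{assumption}\label{as:delay}
The map $\Lambda:[0,T]\times\T\times\T\to\R^{\mathfrak m}$ is continuous, and
for some delay $\tau>0$,
\begin{align*}
|\Lambda_t(x,y)-\Lambda_t(x',y')|&\le
C\big(\norm{x-x'}_t+\norm{y-y'}_{(t-\tau)_+}\big),\\
|\Lambda_t(x,y)|&\le C(1+\norm{x}_t).
\end{align*}
\end{assumption}

Gronwall's inequality applied to $\norm{x-w}_t^2$ bounds any solution of
\eqref{eq:response} in terms of $\norm{w}_T$ and the number of afferents. Picard
iteration then shows that $\Phi$ is well defined, and that it is continuous for
each number of afferents. Up to time $(r+1)\tau$, the response depends on the
$y_i$ only up to time $r\tau$. We set $h=\lceil T/\tau\rceil$.

\begin{assumption}\label{as:additive}
We have $\tau<T$. The input is $W=(B,0,\dots,0)$, where $B$ is a Brownian motion
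of positive variance. The interaction is
$\Lambda_t(x,y)=\big(f(y^{(1)}_{(t-\tau)_+}),0,\dots,0\big)$, where $f$ is
bounded and Lipschitz, $f(0)=0$ and $f\not\equiv0$.
\end{assumption}

\section{An Example: FitzHugh--Nagumo Neurons with a Transmission Delay}
\label{sec:example}

With $f=\tanh$ and constants $\mathfrak a,\mathfrak c>0$, consider
\begin{align*}
dv^j_t&=\Big(v^j_t-\tfrac13(v^j_t)^3-w^j_t
+\sum_kJ^{j,k}f\big(v^{j+k}_{(t-\tau)_+}\big)\Big)dt+dB^j_t,\\
dw^j_t&=(v^j_t+\mathfrak a-\mathfrak cw^j_t)\,dt,
\end{align*}
started from zero. All three assumptions hold when $0<\tau<T$. They also hold
for the scalar rate network with $\fb(v)=-v$.

Let $\varphi_d$ be a centred Gaussian density on $\R^d$. By Theorem
\ref{thm:main}, its covariance has no effect on the rate function, and
\[
I_0\ge I_{\varphi_1}\ge I_{\varphi_2}\ge\cdots,
\]
with no two of these functions equal. In the plane, neither of the uniform
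densities on a disc and on a square is a linear image of the other. Each of
these two networks therefore has histograms of trajectories that are
exponentially more likely in it than in the other, although they have the same
typical histogram.

One may also use the Hebbian synapse of \cite{maclaurin}, with the presynaptic
voltage delayed by $\tau$ in both the current and the learning rule. Assumption
\ref{as:delay} then holds, so Theorems \ref{thm:ldp} and \ref{thm:small} apply,
as does (b) $\Rightarrow$ (a). We do not prove the converse for that synapse.

\section{Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}

We compare the network with a finite-state block network, whose law can be
computed exactly. We then make the same comparison between the two variational
problems.

Let $\mathfrak T_0$ be a point and $\mathfrak T_{r+1}=\T\times\cN(\mathfrak T_r)$.
A \emph{tree} is an element of $\mathfrak T_h$. It has generations $0,\dots,h$,
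and the vertices of generations less than $h$ carry inputs. In a finite network,
the tree $\ft^j$ of neuron $j$ is obtained by listing its afferents, then their
afferents, and so on, with repetitions.

A \emph{rule} on a Polish space $E$ is a measurable map
$\Phi':\T\times\cN(E)\to E$ with the following property. If states in $E$ are
assigned to generation $h$ of a tree $\ft$, and $\Phi'$ is applied recursively,
then the state $\Phi'[\ft]$ of the root does not depend on the assignment. On a
finite network the equations
\begin{equation}\label{eq:fixed}
x^j=\Phi'\big(w^j,\{x^i:i\text{ afferent to }j\}\big)
\end{equation}
then have the unique solution $x^j=\Phi'[\ft^j]$, since $h$ iterations from any
starting point produce it. Because of the delay, $\Phi$ is a rule, and so
$U^j=\Phi[\ft^j]$. The map $Q$, profiles and costs are defined for any rule as
in \eqref{eq:cost}. Every rule has a constant profile of cost zero, namely the
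law of $\Phi'[\ft]$ for a Poisson Galton--Watson tree with i.i.d.\ inputs.

Given a compact $K\subset\T$ and an integer $D$, call a vertex \emph{regular} if
its input lies in $K$ and it has at most $D$ afferents. Call a tree regular if
all of its vertices of generations less than $h$ are regular. Let $\mathcal C$
be a finite Borel partition of $\T$ that has $K^c$ as a cell. Let $\Sigma_0$ be
a point and
\[
\Sigma_{r+1}=\mathcal C\times\big(\{\text{multisets of at most $D$ elements of }
\Sigma_r\}\cup\{\infty\}\big).
\]
Forgetting the last generation maps $\Sigma_{r+1}$ to $\Sigma_r$. We define a
rule $\Phi^\circ$ on the finite set $\Sigma=\Sigma_h$. It records the cell of
the input, together with the multiset of the afferent states projected to
$\Sigma_{h-1}$, or $\infty$ if there are more than $D$ afferents. Regular trees
have finitely many shapes, and on each shape $\Phi[\cdot]$ is uniformly
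continuous in the inputs. Hence, given $\epsilon>0$, we can choose $\mathcal C$
and a map $\iota:\Sigma\to\T$ such that
\begin{equation}\label{eq:iota}
\norm{\Phi[\ft]-\iota\Phi^\circ[\ft]}_T\le\epsilon
\quad\text{for every regular tree }\ft.
\end{equation}

Finally, for $\epsilon,c>0$, set $\delta_0=0$ and
\begin{equation}\label{eq:delta}
\delta_{r+1}=\min\Big\{1,\frac{c+2}{\log_+\big(1/(\epsilon+\lambda\delta_r)\big)}\Big\},
\qquad\delta(\epsilon,c)=\delta_h .
\end{equation}
By induction, $\delta(\epsilon,c)\to0$ as $\epsilon\to0$ with $c$ fixed.

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Let $G:\cP(\T)\to\R$ have supremum norm and $\mathfrak d$-Lipschitz constant at
most $C_G$. We first prove that
\begin{equation}\label{eq:laplace}
\frac1{|V_n|}\log\Exp\,e^{|V_n|G(\hat\mu^{n,L})}\longrightarrow
\Gamma:=\sup\{G(\bar\rho)-\cA(\rho;\Phi,P_\varphi)\}=\sup(G-I_\varphi).
\end{equation}
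Fix $\epsilon>0$, and put $c=2C_G+1$ and $\delta=\delta(\epsilon,c)$. Choose $K$
and $D$ so that
\[
\gamma(K^c)+\Prob\big(\mathrm{Poisson}(\lambda)>D\big)\le\epsilon/2,
\]
and then $\Phi^\circ$ and $\iota$ as in \eqref{eq:iota}. Take the block network
supplied by Lemma \ref{lem:blocks} with error $\epsilon/2$, with block set
$\mathfrak B$ and matrix $p$. Give it the same inputs, run $\Phi^\circ$ on it,
and let $\hat\mu^\circ$ be the empirical measure.

Call a neuron defective if it is irregular, lies outside the blocks, or has
different afferents in the two networks. By Lemma \ref{lem:defects}, outside an
event of probability $he^{-c|V_n|}$, all but $\delta|V_n|$ neurons have the same
regular tree in both networks. In that case
$\mathfrak d(\hat\mu^{n,L},\iota_*\hat\mu^\circ)\le\delta+\epsilon+o(1)$. The
exceptional event is negligible because $c>2C_G$. By Lemma \ref{lem:types}, the
upper and lower limits of the left side of \eqref{eq:laplace} are therefore
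within $C_G(\delta+\epsilon)$ of
\[
\Gamma^\circ=\sup\{G(\iota_*\bar\rho)-\cA(\rho;\Phi^\circ,\Id\otimes p)\},
\]
where $\rho$ ranges over profiles on spaces $S\times\mathfrak B$.

We next compare $\Gamma$ with $\Gamma^\circ$, using the objects $\tilde S$ and
$P^{M,R}$ defined before Lemma \ref{lem:blocks}. Since profiles of cost zero
exist, both suprema may be restricted to costs at most $c$.

Given a profile $\rho$ on a $\varphi$-system $S$, the profile
$(s,x)\mapsto\rho_{\theta_xs}$ on $\tilde S=S\times[0,M)^d$ has the same mean
and cost. Lemma \ref{lem:transfer} turns it into a profile $\rho'$ for
$(\Phi^\circ,\Id\otimes P^{M,R})$ of no greater cost, and \eqref{eq:iota} gives
$\mathfrak d(\bar\rho,\iota_*\bar\rho')\le\delta+\epsilon$. Now average $\rho'$
over each cell of $[0,M)^d$. This changes neither $\bar\rho'$ nor
$(\Id\otimes P^{M,R})\rho'$, which is constant on cells. By convexity it does
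not raise the cost. The result is a profile on $S\times\mathfrak B$, so
$\Gamma\le\Gamma^\circ+C_G(\delta+\epsilon)$.

Conversely, a profile on $S\times\mathfrak B$ is a profile on $\tilde S$ that is
constant on cells, where $S$ is given the trivial action. Lemma
\ref{lem:transfer}, applied from $(\Phi^\circ,\Id\otimes P^{M,R})$ to
$(\Phi,P_\varphi)$, gives $\Gamma^\circ\le\Gamma+C_G(\delta+\epsilon)$. Letting
$\epsilon\to0$ proves \eqref{eq:laplace}.

The image under $\Phi[\cdot]$ of the regular trees is compact. Apply Lemma
\ref{lem:defects} with $c=i$ and only the irregular neurons defective. For each
$i\ge1$ this gives a compact $K_i\subset\T$ such that
$\Prob(\hat\mu^{n,L}(K_i^c)>1/i)\le he^{-i|V_n|}$ for all $n$ and $L$. By
Prokhorov's theorem, the laws of $\hat\mu^{n,L}$ are exponentially tight.

By Bryc's theorem \cite[Theorem 4.4.10]{DZ}, exponential tightness and the
existence of the limits \eqref{eq:laplace} for all bounded Lipschitz $G$ imply
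an LDP with some good rate function $I$. Varadhan's lemma gives
$\sup(G-I)=\sup(G-I_\varphi)$. Taking $G=-i\,\mathfrak d(\cdot,\mu)$ and letting
$i\to\infty$, lower semicontinuity yields $I(\mu)=I_\varphi(\mu)$.

For the Erd\H{o}s--R\'enyi network the proof is the same, with one copy of one
block and with $S$ a point. The function $\IER$ is lower semicontinuous because
$Q$ is weakly continuous.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

If (b) holds, then any $\varphi$-system is a $\psi$-system for the action
$y\mapsto\theta_{Ay}$, and $P_\psi=P_\varphi$. This gives (a).

For the converse we may assume $d\ge1$. Before time $\tau$, a neuron can use its
noise to display a label. After time $\tau$, its trajectory reveals how many
afferents of each label it has. We consider the event that every neuron has
about $D$ afferents, in the proportions that would arise under $\varphi$ if the
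labels were positions. For large $D$, the kernel $\psi$ can match the cost of
this event only if its random walk can be mapped, approximately, onto that of
$\varphi$. We pass to an exact map and show that it is linear.

\subsection{Labels and Counts}

Fix $M>0$ and an integer $R$. Cut $\Tor=\R^d/M\Z^d$ into $\kappa=R^d$ cubes
$C_a$ of side $M/R$, with centres $c_a$. Put
\[
q_x(b)=\Prob(x+Z_\varphi\in C_b),\quad q_a=q_{c_a},\quad
\alpha=\sup_{|z|_\infty\le M/R}\norm{\varphi(\cdot-z)-\varphi}_{L^1}>0 .
\]
Then $|q_x-q_a|_1\le\alpha$ for $x\in C_a$, and $\alpha\to0$ as $R\to\infty$.

Choose $0=t_0<\dots<t_\kappa=\min(\tau,T-\tau)$. Define the continuous map
$\Theta=(X,Y):\T\to\R^{2\kappa}$ by
\begin{align*}
X_b(u)&=\int_{t_{b-1}}^{t_b}f(u^{(1)}_t)\,dt,\\
Y_b(u)&=u^{(1)}_{\tau+t_b}-u^{(1)}_{\tau+t_{b-1}}
-\int_{\tau+t_{b-1}}^{\tau+t_b}\fb^{(1)}(u_t)\,dt .
\end{align*}
Since $f(0)=0$, the interaction vanishes on $[0,\tau]$. Hence, if
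$u=\Phi(w,\{y_i\})$,
\begin{equation}\label{eq:flat}
X(u)=\xi(w),\qquad Y(u)=\sum_iX(y_i)+\xi'(w).
\end{equation}
Here $\xi(w)=X(\Phi(w,\emptyset))$, and $\xi'(w)$ is a vector of increments of
$w^{(1)}$ after time $\tau$. Under $\gamma$, the vector $\xi'$ is Gaussian and
independent of $\xi$. Since $h\ge2$, \eqref{eq:flat} defines a rule $\Phi^\flat$
on $\R^{2\kappa}$, and $\Theta(\Phi[\ft])=\Phi^\flat[\ft]$. We write $Q^\flat$
for the associated map on measures. For every open
$\mathcal O\subset\cP(\R^{2\kappa})$,
\begin{equation}\label{eq:reduce}
\inf\{I_\psi(\mu):\Theta_*\mu\in\mathcal O\}
=\inf\{\cA(\rho;\Phi^\flat,P_\psi):\bar\rho\in\mathcal O\},
\end{equation}
and likewise for $\varphi$. Indeed, passing to the lower semicontinuous envelope
does not change an infimum over an open set. Pushing a profile forward by
$\Theta$ does not raise its cost, and Lemma \ref{lem:transfer} with $P=P'$ gives
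the opposite inequality.

Any continuous real path $v$ with $v_0=0$ is the first coordinate of
$\Phi(w,\emptyset)$ for some $w$ in the support of $\gamma$. To see this, solve
for the other coordinates given $v$, which Assumption \ref{as:drift} permits,
and read off $w^{(1)}$. Take $v$ to vanish outside $[t_{b-1},t_b]$, and to equal
a constant at which $f\ne0$ on most of that interval. It follows that the
support of the law $\nu$ of $\xi$ spans $\R^\kappa$.

For $\nu$-almost every $z$, the derivative of Lebesgue measure with respect to
$\nu$ at $z$ is finite \cite[Theorem 2.12]{mattila}. Thus
$\liminf_{r\to0}r^{-\kappa}\nu(\{|\cdot-z|<r\})>0$. We choose a basis of such
points, and change coordinates in both $X$ and $Y$ so that it becomes the
standard basis $(e_b)$. The form of \eqref{eq:flat} is unchanged. For large
integers $D$, the disjoint sets
\[
O_b=\{z:|z-e_b|_1<1/D\}
\]
then satisfy $\nu(O_b)\ge c_0D^{-\kappa}$, with $c_0>0$ independent of $D$.

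The \emph{label} of $(X,Y)$ is $b$ if $X\in O_b$, and is $1$ if $X$ lies in no
$O_b$. For $m\in\cP(\R^{2\kappa})$, let $\sigma(m)$ be the law of the label, and
let $\beta(m)=m(X\notin\bigcup_bO_b)$. Define $\fe(D)=D\log\frac D{e\lambda}$
and the disjoint open sets
\[
B_a=\Big\{(X,Y):\ X\in O_a,\ \ \Big|\sum_bY_b-D\Big|<D^{3/4},\ \
|Y/D-q_a|_1<2\alpha\Big\}.
\]

\begin{lemma}\label{lem:count}
The following bounds hold as $D\to\infty$, uniformly in $m$, $a$ and $x$.
\begin{enumerate}
\item[(i)] If $x\in C_a$ and the $X$-marginal of $m$ is
$\sum_bq_x(b)\nu(\cdot|O_b)$, then
$Q^\flat(m)(B_a)\ge\exp(-\fe(D)-o(D))$.
\item[(ii)] For every $m$,
\[
Q^\flat(m)(B_a)\le\lambda\beta(m)+\exp\Big(-\fe(D)
-\tfrac D2\big(|q_a-\sigma(m)|_1-3\alpha\big)_+^2+o(D)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the number of afferents and $\mathbf n$ the vector counting their
labels.

(i) The independent events $\{\xi\in O_a\}$ and $\{N=D\}$ have joint probability
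$\exp(-\fe(D)-O(\log D))$. Given both, $\mathbf n$ is multinomial with mean
$Dq_x$, and $|Y-\mathbf n|_1\le1+|\xi'|_1$. By Chebyshev's inequality, the
conditional probability of $B_a$ tends to one.

(ii) Some afferent has $X\notin\bigcup_bO_b$ with probability at most
$\lambda\beta(m)$. The events $\{N>2D\}$ and $\{|\xi'|_1>D^{3/4}\}$ have
probabilities at most $e^{-\fe(2D)}$ and $Ce^{-D^{3/2}/C}$, and both are
eventually smaller than $e^{-\fe(D)-2D}$. Outside these three events,
$|Y-\mathbf n|_1\le2+D^{3/4}$. For large $D$, the event $B_a$ then forces
\[
|N-D|\le3D^{3/4},\qquad|\mathbf n/N-q_a|_1\le3\alpha .
\]
There are at most $(2D+1)^\kappa$ such vectors $\mathbf n$. Each has probability
at most $\exp\big(-\fe(N)-NH(\mathbf n/N\,|\,\sigma(m))\big)$, and
$\fe(N)=\fe(D)+o(D)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:approx}
If $I_\psi\le I_\varphi$, then there are a $\psi$-system $(S,\pi)$ and a
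measurable map $s\mapsto\sigma_s\in\cP(\{1,\dots,\kappa\})$ such that
\[
\int\sum_a\sigma_s(a)\,|q_a-P_\psi\sigma_s|_1\,\pi(ds)\le5\alpha .
\]
\end{lemma}

\begin{proof}
The torus $\Tor$ with its translations is a $\varphi$-system. For $x\in C_a$,
let $\rho_x=Q^\flat(m_x)(\cdot|B_a)$, with $m_x$ as in Lemma
\ref{lem:count}(i). Under $Q^\flat(m_x)$ the variables $X$ and $Y$ are
independent, and $B_a$ is a product set. The $X$-marginal of $\rho_x$ is
therefore $\nu(\cdot|O_a)$. Since $Q^\flat$ depends only on the $X$-marginal of
its argument, $Q^\flat(P_\varphi\rho_x)=Q^\flat(m_x)$. Thus $\rho$ has cost at
most $\fe(D)+o(D)$. Its mean lies in the open set
\[
\mathcal O=\Big\{\mu:\mu\Big(\bigcup_aB_a\Big)>1-e^{-D^2}\Big\}.
\]
By \eqref{eq:reduce} and the hypothesis, some $\psi$-system carries a profile
$\rho'$ with $\bar\rho'\in\mathcal O$ and cost at most $\fe(D)+o(D)$. Put
$\sigma_s=\sigma(\rho'_s)$, so that $\sigma(P_\psi\rho'_s)=P_\psi\sigma_s$.

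The cost of $\rho'$ equals $H(\mathbf P|\mathbf Q)$, where
\[
\mathbf P=\pi(ds)\rho'_s(dz),\qquad
\mathbf Q=\pi(ds)Q^\flat(P_\psi\rho'_s)(dz).
\]
Split $S\times\bigcup_aB_a$ into two sets. A point $(s,z)$ with $z\in B_a$
belongs to $\Omega_1$ if $|q_a-P_\psi\sigma_s|_1\le4\alpha$, and to $\Omega_2$
otherwise. Since $P_\psi$ preserves $\pi$, we have
$\int\beta(P_\psi\rho'_s)\pi(ds)\le e^{-D^2}$. Lemma \ref{lem:count}(ii) gives
\[
\mathbf Q(\Omega_1)\le e^{-\fe(D)+o(D)},\qquad
\mathbf Q(\Omega_2)\le e^{-\fe(D)-D\alpha^2/2+o(D)}.
\]
Restricting both measures to the partition formed by $\Omega_1$, $\Omega_2$ and
the remainder, we find that
\[
H(\mathbf P|\mathbf Q)\ge\sum_{i=1,2}\mathbf P(\Omega_i)\log\frac1{\mathbf Q(\Omega_i)}
-\log3\ \ge\ \fe(D)+\tfrac12D\alpha^2\,\mathbf P(\Omega_2)-o(D).
\]
Hence $\mathbf P(\Omega_2)\to0$ as $D\to\infty$. The integral in the statement
is at most $4\alpha+2\mathbf P(\Omega_2)+2e^{-D^2}$, so it suffices to take $D$
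large.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof that (a) implies (b)]
Let $\hat\varphi(\zeta)=\Exp e^{i\zeta\cdot Z_\varphi}$, and choose $\zeta_0>0$
such that $|\hat\varphi(\zeta)|\ge1/2$ for $|\zeta|\le\zeta_0$. We take $M$ to
be a positive integer multiple of $2\pi/\zeta_0$. For $z\in\Tor$, let
$\varphi_z$ be the law of $z+Z_\varphi$ on $\Tor$. The Fourier coefficients of
$\varphi_z$ at the frequencies $2\pi e_l/M$, $1\le l\le d$, are nonzero and
determine $z$. So $z\mapsto\varphi_z$ is a homeomorphism onto a compact subset
of $\cP(\Tor)$. Put
$\omega(t)=\sup_{|y|\le t}\norm{\psi(\cdot-y)-\psi}_{L^1}$, which tends to zero
with $t$.

\emph{Step 1: $R\to\infty$.} Regard the measures $\sigma_s$ of Lemma
\ref{lem:approx} as measures on $\Tor$ carried by the centres $c_a$. By
stationarity and Fubini's theorem, we can choose $s$ so that
$\sigma^R_x:=\sigma_{\theta_xs}$ and $m^R_x:=\int\psi(y)\sigma^R_{x+y}dy$
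satisfy
\begin{equation}\label{eq:young}
\int_{\R^{d'}}e^{-|x|}\int_{\Tor}\mathfrak d(\varphi_z,m^R_x)\,\sigma^R_x(dz)\,dx
\le C(\alpha+M/R),
\end{equation}
with $C$ independent of $R$. By weak-$*$ compactness (that is, compactness of
Young measures), there are a subsequence and a measurable family
$\sigma_x\in\cP(\Tor)$ such that
\[
\int k(x)\sigma^R_x(\chi)\,dx\to\int k(x)\sigma_x(\chi)\,dx
\qquad\text{for all }k\in L^1(\R^{d'}),\ \chi\in C(\Tor).
\]
In particular $m^R_x\to m_x:=\int\psi(y)\sigma_{x+y}dy$ for every $x$. Moreover
\begin{equation}\label{eq:modulus}
\norm{m_x-m_{x'}}\le\omega(|x-x'|).
\end{equation}
By dominated convergence, replacing $m^R_x$ by $m_x$ in \eqref{eq:young} changes
the left side by $o(1)$. The function $\mathfrak d(\varphi_z,m_x)$ is bounded
and continuous, so we may pass to the limit. We obtain $\varphi_z=m_x$ for
almost every $x$ and $\sigma_x$-almost every $z$.

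Since $x\mapsto m_x$ is continuous, there is a continuous $u:\R^{d'}\to\Tor$
with $m_x=\varphi_{u(x)}$ for all $x$, and $\sigma_x=\delta_{u(x)}$ for almost
all $x$. Thus $u(x+Z_\psi)$ has law $\varphi_{u(x)}$ for every $x$. Lift
$u-u(0)$ to a continuous map $u_M:\R^{d'}\to\R^d$ with $u_M(0)=0$. Then
\begin{equation}\label{eq:char}
\Exp\exp\big(i\zeta\cdot(u_M(x+Z_\psi)-u_M(x))\big)=\hat\varphi(\zeta)
\qquad\text{for all }x\text{ and }\zeta\in\tfrac{2\pi}M\Z^d .
\end{equation}

\emph{Step 2: $M\to\infty$.} Testing \eqref{eq:modulus} against the character of
frequency $\zeta_0e_l$ gives
\[
\big|e^{i\zeta_0u_{M,l}(x)}-e^{i\zeta_0u_{M,l}(x')}\big|\le2\omega(|x-x'|).
\]
If $\omega(|x-x'|)<1$, the phase difference cannot reach $\pm\pi$ along the
segment from $x$ to $x'$. Hence
$\zeta_0|u_{M,l}(x)-u_{M,l}(x')|\le\pi\omega(|x-x'|)$. This bound does not
depend on $M$. By the Arzel\`a--Ascoli theorem, a subsequence of $(u_M)$
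converges locally uniformly to a uniformly continuous $A:\R^{d'}\to\R^d$ with
$A(0)=0$. Every $\zeta\in\R^d$ is a limit of frequencies in
$\frac{2\pi}M\Z^d$. So \eqref{eq:char} and dominated convergence show that
\begin{equation}\label{eq:morphism}
A(x+Z_\psi)-A(x)\ \text{ has the law of }Z_\varphi\quad\text{for every }x .
\end{equation}

\emph{Step 3: $A$ is linear.} Fix $y$. The function $v(x)=A(x+y)-A(x)$ is
continuous, and it is bounded because $A$ is uniformly continuous. We have
\[
v(x+Z_\psi)-v(x)=\big[A(x+y+Z_\psi)-A(x+y)\big]-\big[A(x+Z_\psi)-A(x)\big].
\]
By \eqref{eq:morphism} the two brackets have the same law, and their difference
is bounded. Truncating each of their coordinates at $\pm r$ and letting
$r\to\infty$ shows that the difference has mean zero. Hence
$v(x)=\Exp v(x+Z_\psi)$ for all $x$.

The Choquet--Deny theorem \cite{CD} states that a bounded continuous solution of
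this equation is invariant under translation by the support of $Z_\psi$. This
support has positive Lebesgue measure, so it generates $\R^{d'}$, and $v$ is
constant. Thus $A(x+y)=A(x)+A(y)$. Being continuous, $A$ is linear, and
\eqref{eq:morphism} is (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $Z_\varphi$ has a density, any $A$ in (b) is onto, and so $d\le d'$. If
$I_\varphi=I_\psi$, then by symmetry $d=d'$ and $A$ is invertible. For the
converse, apply Theorem \ref{thm:main} to $A$ and $A^{-1}$. The zero map
$\R^d\to\R^0$ gives $I_\varphi\le I_0$, and equality is excluded when $d\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}

We construct a constant profile and show that it is optimal for every
$\pi$-preserving transition $P$. Constants in this section depend only on
$\lambda$ and $h$.

For a signed measure $\sigma$ on $\T$ of total mass zero, let
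$\norm{\sigma}_{(r)}$ be the total variation of its restriction to times at most
$r\tau$. Then $\norm{\sigma}_{(0)}=0$, and the norm
\[
\tn{\sigma}=\sum_{r=1}^h(2\lambda)^{-r}\norm{\sigma}_{(r)}
\]
is equivalent to total variation. We have
\begin{equation}\label{eq:series}
Q(m)=e^{-\lambda}\sum_{N\ge0}\frac{\lambda^N}{N!}\,\Phi_*(\gamma\otimes m^{\otimes N}).
\end{equation}
The delay therefore gives
$\norm{Q(m)-Q(m')}_{(r+1)}\le\lambda\norm{m-m'}_{(r)}$. So $Q$ is a
$\frac12$-contraction for $\tn{\cdot}$, and it has a unique fixed point $\mu_*$.

On the bounded measurable functions that vanish at the zero path, we use the
dual norm $\tn{k}_*=\sup\{\sigma(k):\tn{\sigma}\le1\}$. It is equivalent to the
supremum norm. Subtracting a constant, we may assume that $F$ vanishes at the
zero path. The derivative of $m\mapsto Q(m)(k)$ in the direction $\sigma$ is
$\sigma(\mathsf D_mk)$, where
\[
\mathsf D_mk(y)=\lambda\,\Exp\big[k(\Phi(W,\eta+\delta_y))-k(\Phi(W,\eta+\delta_0))\big],
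\quad(W,\eta)\sim\gamma\otimes\Poi(\lambda m).
\]
By duality $\mathsf D_m$ has operator norm at most $\frac12$, and by
\eqref{eq:series} it is Lipschitz in $m$.

For $\tn{k}_*\le\epsilon\le1$, define
\[
\ell_k(m)=\log Q(m)(e^k),\qquad Q^k(m)=e^{k-\ell_k(m)}Q(m).
\]
The map $Q^k-Q$ has Lipschitz constant $O(\epsilon)$. For small $\epsilon$, the
map $Q^k$ is thus a $\frac34$-contraction of $\cP(\T)$, and its fixed point
$\mu_k$ is Lipschitz in $k$. The gradient of $\ell_k$ at $\mu_k$ is
\[
a(k)=e^{-\ell_k(\mu_k)}\,\mathsf D_{\mu_k}(e^k-1).
\]
Here $a(0)=0$, and $a(k)-\mathsf D_{\mu_*}k$ has Lipschitz constant
$O(\epsilon)$ on the ball of radius $\epsilon$. So $a$ is also a
$\frac34$-contraction for small $\epsilon$. If $\tn{F}_*\le\epsilon/4$, the
equation $k=F+a(k)$ therefore has a solution in this ball. Fix it, and write
$\mu=\mu_k$ and $a=a(k)$.

Since $\ell_k(m)=\log(1+Q(m)(e^k-1))$, it follows from \eqref{eq:series} that
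the second derivative of $\ell_k$ is $O(\epsilon)$ on $\cP(\T)$. Hence
\begin{equation}\label{eq:taylor}
\ell_k(m)\le\ell_k(\mu)+(m-\mu)(a)+C\epsilon\tn{m-\mu}^2 .
\end{equation}
For a profile $\rho$, put
\[
\mathcal H=\int H\big(\rho_s|Q^k(P\rho_s)\big)\pi(ds),\qquad
\Delta^2=\int\tn{\rho_s-\mu}^2\,\pi(ds).
\]
The profile $P\rho$ has mean $\bar\rho$, and Jensen's inequality gives
$\int\tn{P\rho_s-\mu}^2\pi(ds)\le\Delta^2$. By \eqref{eq:taylor},
\begin{align*}
\cA(\rho;\Phi,P)-\bar\rho(F)&=\mathcal H+\bar\rho(a)-\int\ell_k(P\rho_s)\pi(ds)\\
&\ge\mu(a)-\ell_k(\mu)+\mathcal H-C\epsilon\Delta^2 .
\end{align*}
Pinsker's inequality and the contraction property of $Q^k$ give
$\Delta\le C\sqrt{\mathcal H}+\frac34\Delta$, so $\Delta^2\le C\mathcal H$. For
small $\epsilon$, the minimum of $\cA(\rho;\Phi,P)-\bar\rho(F)$ is consequently
$\mu(a)-\ell_k(\mu)$, attained at $\rho\equiv\mu$. This value is the same for
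every $(S,\pi,P)$, including the one-point space, which proves the identity in
the theorem.

Finally, taking $F=k=0$ gives
$\norm{\bar\rho-\mu_*}^2\le C\cA(\rho;\Phi,P)$. Total variation is weakly lower
semicontinuous, so $\norm{\mu'-\mu_*}^2\le CI_\varphi(\mu')$ for all $\mu'$.
Thus $\mu_*$ is the only zero of $I_\varphi$. \qed

\section{Auxiliary Lemmas for Theorem \ref{thm:ldp}}\label{sec:aux}

The first two lemmas show that rare defects affect few trees, first in a finite
network and then in a profile of bounded cost. Recall $\delta(\epsilon,c)$ from
\eqref{eq:delta}.

\begin{lemma}\label{lem:defects}
Suppose that each of $N$ vertices has a random multiset $\eta^j$ of afferents
and a defect indicator $\chi^j$, the pairs $(\eta^j,\chi^j)$ being independent.
Suppose that $\sum_j\Exp\chi^j\le\epsilon N$, and that
$\sum_j\Exp\eta^j(\{i\})\le\lambda$ for each $i$. With probability at least
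$1-he^{-cN}$, at most $\delta(\epsilon,c)N$ vertices have a defective vertex in
the generations less than $h$ of their tree.
\end{lemma}

\begin{proof}
For a set $B$ of vertices, let $B^+$ be the set of vertices that are defective
or have an afferent in $B$. The set in question is obtained by applying this
operation $h$ times to $\emptyset$.

Suppose that $\delta_{r+1}<1$, and put $p=\epsilon+\lambda\delta_r<1$. For a
fixed $B$ with $|B|\le\delta_rN$, the variable $|B^+|$ is a sum of independent
indicators with mean at most $pN$. Hence $\Exp p^{-|B^+|}\le e^N$, and
\[
\Prob(|B^+|>\delta_{r+1}N)\le e^{N-(c+2)N}.
\]
A union bound over the at most $2^N$ sets $B$, and over $r<h$, gives the lemma.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Phi_1,\Phi_2$ be rules, and let $P,P'$ be $\pi$-preserving transitions on
$S$. Let $\rho$ be a profile with $\cA(\rho;\Phi_1,P)\le c$. There are a profile
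$\rho'$ with
\[
\cA(\rho';\Phi_2,P')\le\cA(\rho;\Phi_1,P),
\]
and random trees $\ft,\ft'$ with $\Phi_1[\ft]\sim\bar\rho$ and
$\Phi_2[\ft']\sim\bar\rho'$, such that the following hold. If $P=P'$, then
$\ft=\ft'$. If
\[
\gamma(K^c)+\Prob\big(\mathrm{Poisson}(\lambda)>D\big)
+\lambda\int\norm{P_s-P'_s}\pi(ds)\le\epsilon,
\]
then $\ft$ and $\ft'$ are equal and regular with probability at least
$1-\delta(\epsilon,c)$.
\end{lemma}

\begin{proof}
Let $E$ be the state space of $\Phi_1$, and let $Q_1,Q_2$ be the maps associated
with the two rules. Put
\[
P^0_s=P_s\wedge P'_s,\qquad P^1_s=(P_s-P'_s)_+,\qquad P^2_s=(P'_s-P_s)_+ .
\]
Let $\mathsf R_s$ be the joint law of independent variables
$(w,\eta_0,\eta_1,\eta_2)$, where $w\sim\gamma$ and $\eta_i$ is a Poisson
process on $S\times E$ of intensity $\lambda P^i_s(ds')\rho_{s'}(du)$. Under
$\mathsf R_s$, the state $\Phi_1(w,\eta_0+\eta_1)$, computed from the
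$E$-coordinates, has law $Q_1(P\rho_s)$. For almost every $s$, the measure
$\rho_s$ has a density $g_s$ with respect to this law.

Consider a branching process with types in $S\times E$. The ancestor has type
law $\pi(ds)\rho_s(du)$. An individual of type $(s,u)$ draws
$(w,\eta_0,\eta_1,\eta_2)$ from $\mathsf R_s$ conditioned on
$\Phi_1(w,\eta_0+\eta_1)=u$, and the points of the $\eta_i$ are its children.
Jointly measurable densities and conditional laws exist because the spaces are
standard Borel. Since $P$ and $P'$ preserve $\pi$, the types almost surely avoid
any given null set of $\pi(ds)\rho_s(du)$. The conditioning relation therefore
holds at every individual.

Let $\ft$ be the tree obtained by following $\eta_0+\eta_1$ from the ancestor,
and let $\ft'$ be the tree obtained by following $\eta_0+\eta_2$. The state of
the ancestor is $\Phi_1[\ft]$, which thus has law $\bar\rho$. If $P=P'$, then
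$\eta_1=\eta_2=0$ and $\ft=\ft'$.

Let $\mathsf Z_s$ be the law of the whole genealogy, given the position $s$ of
the ancestor. Define $\mathsf Z^0_s$ in the same way, except that the first draw
is made from $\mathsf R_s$ without conditioning, and $u$ is then defined as
$\Phi_1(w,\eta_0+\eta_1)$. The density of $\mathsf Z_s$ with respect to
$\mathsf Z^0_s$ is $g_s(u)$, so
\begin{equation}\label{eq:lift}
H(\mathsf Z_s|\mathsf Z^0_s)=H\big(\rho_s|Q_1(P\rho_s)\big).
\end{equation}
By the marking theorem, the genealogies of the children form, under
$\mathsf Z^0_s$, independent Poisson processes of intensities
$\lambda\int\mathsf Z_{s'}P^i_s(ds')$.

Let $\rho'_s$ be the law of $\Phi_2[\ft']$ under $\mathsf Z_s$. This variable is
obtained by applying $\Phi_2$ to $w$ and to the corresponding variables of the
children in $\eta_0+\eta_2$. Its law under $\mathsf Z^0_s$ is therefore
$Q_2(P'\rho'_s)$. Relative entropy does not increase under a measurable map, so
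\eqref{eq:lift} gives the inequality between the costs.

Call an individual defective if $w\notin K$, if $\eta_0+\eta_1$ has more than
$D$ points, or if $\eta_1+\eta_2\ne0$. Let $\mathcal E_r$ be the event that the
generations less than $r$ of $\ft$ contain a defective individual. Let $p_r$ be
its probability under $\int\mathsf Z_s\pi(ds)$, so that $p_0=0$. Suppose that
$p_r\le\delta_r$ and $\delta_{r+1}<1$. The probability of $\mathcal E_{r+1}$
under $\int\mathsf Z^0_s\pi(ds)$ is at most $p=\epsilon+\lambda\delta_r$. The
entropy inequality for the function $\log(1/p)\mathbf 1_{\mathcal E_{r+1}}$,
together with \eqref{eq:lift}, gives
\[
p_{r+1}\log(1/p)\le c+\log2 .
\]
So $p_{r+1}\le\delta_{r+1}$, and by induction $p_h\le\delta(\epsilon,c)$.
Outside $\mathcal E_h$ the two trees are equal and regular.
\end{proof}

Let $p$ be a doubly stochastic matrix on a finite set $\mathfrak B$, which we
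equip with the uniform measure. A \emph{block network} consists of independent
copies of the following network. There are $N$ neurons in each block
$a\in\mathfrak B$. A neuron of block $a$ receives, from each neuron of block
$b$, an independent Poisson number of connections with mean $\lambda p(a,b)/N$.

\begin{lemma}\label{lem:types}
Run a rule $\Phi^\circ$ with finite state space $\Sigma$ on a block network with
$N_*$ neurons in total and i.i.d.\ inputs of law $\gamma$. Let $\hat\mu^\circ$
be the empirical measure, and let $G$ be continuous on $\cP(\Sigma)$. As $N$ and
the number of copies tend to infinity,
\[
\frac1{N_*}\log\Exp\,e^{N_*G(\hat\mu^\circ)}\to
\sup\{G(\bar\rho)-\cA(\rho;\Phi^\circ,\Id\otimes p)\},
\]
the supremum being over all $(S,\pi)$ and all profiles on $S\times\mathfrak B$.
If there is only one copy, the same holds with $S$ a point.
\end{lemma}

\begin{proof}
Fix a configuration $x$, and let $\rho_{s,a}$ be its empirical measure in block
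$a$ of copy $s$. This is a profile, with $S$ the set of copies. By uniqueness,
the network is in state $x$ exactly when $x$ satisfies \eqref{eq:fixed} at every
neuron. These events are independent. Writing $s(j)$ and $a(j)$ for the copy and
the block of $j$, the probability of $x$ is therefore
\[
\prod_jQ^\circ\Big(\sum_bp(a(j),b)\rho_{s(j),b}\Big)(x^j).
\]
There are at most $(N+1)^{|\Sigma|N_*/N}=e^{o(N_*)}$ possible arrays $\rho$. By
the method of types \cite[Section 2.1]{DZ}, each has probability
$\exp(-N_*\cA(\rho)+o(N_*))$, with a uniform error. This gives the upper bound.

For the lower bound, take a profile of finite cost. The pair
$(\bar\rho,\cA(\rho))$ is the integral over $S$ of a finite-dimensional vector,
so it is a finite convex combination of values of that vector. We may thus take
$S$ to be finite. Approximate $\pi$ by proportions of copies, and each
$\rho_{s,a}$ by empirical measures of $N$ points with the same support. The map
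$Q^\circ$ is continuous, and $Q^\circ(\sum_bp(a,b)\rho_{s,b})$ is positive on
that support. The means and the costs therefore converge.
\end{proof}

It remains to cut space into blocks. Given $M>0$ and an integer $R$, identify
$\Tor=\R^d/M\Z^d$ with $[0,M)^d$. Cut it into cells $C_a$ of side $M/R$, indexed
by $\mathfrak B=(\Z/R\Z)^d$. Let $p(a,b)$ be the probability that
$x+Z_\varphi\in C_b$ modulo $M$, when $x$ is uniform in $C_a$. This matrix is
translation invariant, hence doubly stochastic. Let $P^{M,R}$ be the transition
that, from a point of $C_a$, chooses $b$ with law $p(a,\cdot)$ and then a
uniform point of $C_b$.

On the lattice, put $\ell=\lfloor LM/R\rfloor$. Pack $V_n$ with
$\lfloor(2n+1)/(R\ell)\rfloor^d$ disjoint cubes of side $R\ell$, and cut each
into $R^d$ blocks of $N=\ell^d$ sites. Together with $p$, this defines a block
network. As $L\to\infty$ and $n/L\to\infty$, both $N$ and the number of copies
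diverge, and $N_*/|V_n|\to1$.

For a $\varphi$-system $S$, let $\tilde S=S\times[0,M)^d$, with the product
probability measure $\tilde\pi$ and the action
$\tilde\theta_y(s,x)=(\theta_zs,x+y-z)$. Here $z\in M\Z^d$ is determined by
$x+y-z\in[0,M)^d$. This is again a $\varphi$-system. The map
$(s,x)\mapsto\theta_xs$ preserves the measure and commutes with the actions.

\begin{lemma}\label{lem:blocks}
For every $\epsilon>0$ there are $M$ and $R$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $\varphi$-system $S$, on $\tilde S$ we have
$\lambda\int\norm{P_\varphi-\Id\otimes P^{M,R}}d\tilde\pi\le\epsilon$.
\item[(ii)] For $L$ and $n/L$ large, the afferents in the lattice network and in
the block network can be coupled, independently over the neurons, in the
following way. The expected proportion of neurons that lie outside the blocks,
or have different afferents in the two networks, is at most $\epsilon$.
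\end{enumerate}
\end{lemma}

\begin{proof}
Write $J^{j,k}$ as the minimum of $1$ and a Poisson variable with mean
$\lambda\varphi^L_k$. The truncation affects a given neuron with probability at
most $\lambda^2\max_k\varphi^L_k$, which tends to zero. Two Poisson processes
can be coupled so that they differ with probability at most the total variation
distance between their intensities. Both claims thus reduce to bounding the mean
total variation distance between two transitions.

Replacing $\varphi$ by another kernel $\varphi'$ changes each of these
transitions by at most $\norm{\varphi-\varphi'}_{L^1}$. We may therefore assume
that $\varphi$ is continuous with compact support. Take $M/R\le1$. Apart from a
proportion $O(1/M)+o(1)$ of starting points, neither transition leaves the cube
or wraps around it.

At the remaining starting points, the two displacement densities (rescaled by
$L$ in case (ii)) are supported in a bounded set that depends only on $\varphi$.
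Up to a factor $1+o(1)$, each is an average of $\varphi$ over points within
distance $O(M/R)+o(1)$ of the displacement. We choose $M$ large, and then $R$
large. Uniform continuity of $\varphi$ gives both claims.
\end{proof}

\end{document}
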